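\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assume}{Assumption}
\newtheorem{sassume}{Assumption}
\newtheorem{slemma}{Lemma}
\renewcommand{\thesassume}{S.\arabic{sassume}}
\renewcommand{\theslemma}{S.\arabic{slemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\En}{\widehat{\mathsf{E}}}
\newcommand{\ES}{\mathbb{E}_{\mathcal S}}
\newcommand{\ET}{\mathbb{E}_{\mathcal T}}
\newcommand{\EnS}{\widehat{\mathbb{E}}_{\mathcal S}}
\newcommand{\EnT}{\widehat{\mathbb{E}}_{\mathcal T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\Deb}{\mathrm{Deb}}
\newcommand{\Thr}{\mathrm{Thr}}
\newcommand{\KTr}{\mathrm{KTr}}
\newcommand{\AIMS}{\mathrm{AIMS}}

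\title{A Short Proof of Doubly Robust Rates for Domain Adaptation\\ with Imbalanced Subgroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AIMS procedure of \citet{aims} estimates a sparse regression model in an unlabeled target
population under covariate shift. Its main guarantee is a convergence rate that survives the
misspecification of either nuisance model. We give a short proof of this rate and of the rate
for transfer from a majority to a minority subgroup. One concentration bound moves all
calculations to the population level, one convexity lemma covers all six Lasso fits, and the
optimality conditions of those fits bound the bias. The argument gives slightly more: the oracle
sparse rate holds with no additional nuisance error term. We also show by example that the
published bound for the final aggregation step is false in general, and we prove a replacement
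whose order is attained in that example.
\end{abstract}

\noindent\textbf{Keywords:} Covariate shift; calibrated estimation; debiased Lasso; mixed bias;
transfer learning.

\section{Introduction}

\subsection{Background}

Outcome labels are often collected in one population while a regression model is needed in
another. If only the covariate distribution changes, the labels can be carried over by
reweighting or by imputation. Combining the two protects against an error in either working
model. In high dimensions, however, every component is fitted with a penalty, and the bias of
each fit passes to the next.

\citet{aims} address this with a procedure called AIMS. It debiases a preliminary Lasso,
recalibrates both nuisance models for each coordinate, and thresholds the result. The main
theorem of their analysis, Theorem~6, gives the $\ell_1$ and $\ell_2$ rates of this estimator
when at least one nuisance model is correct. Their Theorem~10 deduces a rate for borrowing from
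a larger subgroup, and their Theorem~13 concerns the choice of whether to borrow. Most of their
proof supplement is devoted to the first result.

\subsection{Related literature}

The only earlier proof we know is that of \citet{aims}. It analyzes the preliminary and
calibrated fits separately, each through a case distinction and a cone condition, and then
expands the empirical estimating function term by term. It imports the nodewise Lasso theory of
\citet{vdg14}, the restricted strong convexity theory of \citet{negahban}, and a thresholding
argument of \citet{battey}. For calibration weights of both signs it refers to \citet{dramatic},
who treat a target of fixed dimension. Calibrated estimation for low-dimensional targets is also
studied by \citet{tan}, \citet{smucler} and \citet{ghosh}.

The tools we use are known. Localizing a convex Lasso problem to an $\ell_1$ ball, with curvature
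required only of the population risk, follows \citet{vdg08}; \citet{elsener} give a version based
on gradients. \citet[Lemma~D.3]{belloni} use contraction to control many estimating functions
over $\ell_1$ balls, and our Lemma~\ref{lem:unif} is of that type. Capped-$\ell_1$ sparsity, and
bounding a bias by an optimality residual times an $\ell_1$ error, appear in \citet{zhang}. The
product form of the bias is the mixed bias property of \citet{rotnitzky}.

\subsection{Our contribution}

\paragraph{A simpler proof.}
We observe that all fits in AIMS have the same form, so they can be analyzed together.
\begin{itemize}
\item[(i)] Every estimating function is Lipschitz in seven linear indices. A single uniform
bound therefore replaces all sample means by expectations. This includes weights of both signs,
because $w\mapsto\max(\pm w,0)$ is Lipschitz.
\item[(ii)] A single deterministic lemma gives the rates of all six fits. It covers exact
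sparsity, approximate sparsity and penalties centered at a preliminary estimate. No cone
condition or restricted eigenvalue of a sample matrix is needed.
\item[(iii)] The nuisance bias is exactly a product of two errors. We linearize only the factor
from the correct model. Its coefficient is the score of the other model, which that fit has
already made small.
\end{itemize}
The outside results used are Bernstein's inequality, symmetrization and contraction.

\paragraph{Theoretical contributions.}
Theorems~\ref{thm:thr} and~\ref{thm:ktr} contain Theorems~6 and~10 of \citet{aims}. They allow
unbounded designs, nonlinear links, approximately sparse calibration, and either kind of
misspecification. They also allow thresholds of order $\sqrt{\log(q)/n}$, which removes the
nuisance term from both rates. The regularity conditions that the original proofs use without
listing are written out in Assumption~\ref{as:tacit}. We do not prove Theorem~13 of that paper as
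printed, because Proposition~\ref{prop:ex} is a counterexample to it. Theorem~\ref{thm:agg} is a
corrected version.

\section{Formulation of the Problem}

There are two independently sampled subgroups, a minority ($r=0$) and a majority ($r=1$). We omit
$r$ when discussing only one. Each subgroup has an i.i.d.\ source sample of $(Y,Z)$ and an
independent i.i.d.\ target sample of $Z$. The two sample sizes have the same order, and $n=n_r$
is the smaller. The law of $Y$ given $Z$ is common to source and target, with mean $m^\star(Z)$.
The target-to-source density ratio is $h^\star(Z)$.

Let $X\in\R^q$ be a subvector of $Z$ with $X_1=1$, and let $\Phi=\phi(Z)\in\R^d$ be a feature
vector. For known links $g$ and $b$, write
\[
g_\beta=g(X\tr\beta),\quad \dot g_\beta=\dot g(X\tr\beta),\quad h_\alpha=\exp(\Phi\tr\alpha),\quad
m_\gamma=b(\Phi\tr\gamma),\quad \dot m_\gamma=\dot b(\Phi\tr\gamma).
\]
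Let $\ES,\ET$ be the source and target expectations. The parameter of interest $\bar\beta$ solves
\begin{equation}\label{eq:target}
\ET[X(m^\star-g_{\bar\beta})]=0 .
\end{equation}

Let $S$ and $T=1-S$ indicate source and target membership. Put $\E=\ES+\ET$, and let
$\En=\EnS+\EnT$ be the sum of the two sample means. These expectations treat estimated
coefficients as fixed. The doubly robust residual is
\[
\varepsilon(\alpha,\gamma,\beta)=Sh_\alpha(m_\gamma-Y)+T(g_\beta-m_\gamma).
\]
For any weight $w=w(Z)$, the definitions of $h^\star$ and $m^\star$ give
\begin{equation}\label{eq:mixed}
\E[w\,\varepsilon(\alpha,\gamma,\beta)]
=\ES[w(h_\alpha-h^\star)(m_\gamma-m^\star)]+\ET[w(g_\beta-m^\star)].
\end{equation}

\section{Method}

This section restates the estimators of \citet{aims}. Put $\lambda=\lambda_r=\sqrt{\log(q)/n_r}$.
Let $K\ge1$ bound all observed entries of $X$ with probability tending to one.

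\subsection{Covariate shift correction}

Each fit minimizes $L(x)+\mu\|x-x^\circ\|_1$, where the convex loss $L$ has gradient
$\En[V\psi]$. Table~\ref{tab} lists the fits in order. In each row, all arguments other than $x$
are set to their earlier estimates.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ccccccc}
\hline\hline
Row & $x$ & Estimate & $V$ & $\psi$ & $x^\circ$ & Order of $\mu$\\
\hline
1 & $\alpha$ & $\tilde\alpha$ & $\Phi$ & $Sh_\alpha-T$ & $0$ & $\lambda$\\
2 & $\gamma$ & $\tilde\gamma$ & $\Phi$ & $S(m_\gamma-Y)$ & $0$ & $\lambda$\\
3 & $\beta$ & $\tilde\beta$ & $X$ & $\varepsilon(\alpha,\gamma,\beta)$ & $0$ & $\lambda$\\
4 & $\theta_{-j}$ & $\hat\theta_j$ & $X_{-j}$ & $T\dot g_\beta X\tr\theta$ & $0$ & $K\lambda$\\
5 & $\alpha'$ & $\hat\alpha_{j\pm}$ & $\Phi$ & $w^\pm\dot m_\gamma(Sh_{\alpha'}-T)$ & $\tilde\alpha$ & $\lambda$\\
6 & $\gamma'$ & $\hat\gamma_{j\pm}$ & $\Phi$ & $w^\pm h_\alpha S(m_{\gamma'}-Y)$ & $\tilde\gamma$ & $\lambda$\\
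\hline\hline
\end{tabular}
\caption{\label{tab}The six Lasso fits. Here $j=1,\dots,q$, $w=X\tr\omega$ and $w^\pm=\max(\pm w,0)$.}
\end{table}

Row 4 is the nodewise Lasso, in which the $j$th entry of $\theta\in\R^q$ is fixed at $1$. It
supplies the estimate of $\omega$ used in rows 5 and 6:
\[
\hat\varsigma_j=\EnT[\dot g_{\tilde\beta}(X\tr\hat\theta_j)^2]+2\mu\|(\hat\theta_j)_{-j}\|_1,\qquad
\hat\omega_j=\hat\theta_j/\hat\varsigma_j,\qquad \hat w_j=X\tr\hat\omega_j .
\]
The debiased estimator is
\begin{equation}\label{eq:deb}
\hat\beta_{\Deb,j}=\tilde\beta_j-\En\hat F_j,\qquad
\hat F_j=\hat w_j^+\varepsilon(\hat\alpha_{j+},\hat\gamma_{j+},\tilde\beta)
-\hat w_j^-\varepsilon(\hat\alpha_{j-},\hat\gamma_{j-},\tilde\beta).
\end{equation}
Let $\mathcal H_\tau$ set to zero all entries of absolute value below $\tau$. The thresholded
estimator is $\hat\beta^{[r]}_{\Thr}=\mathcal H_{\tau_r}(\hat\beta^{[r]}_{\Deb})$.

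\begin{remark}
This is the sign-stratified estimator in Supplement S.2.2 of \citet{aims}. We take the sign of
the correction in \eqref{eq:deb} from there, and we normalize each sample by its own size. Their
written proof assumes that the limit of $\hat w_j$ is bounded below by a positive constant. For
any such $j$ we use one stratum, reading $w^+=w$ and $w^-=0$. Our proof applies unchanged, since
\eqref{eq:omega} below then makes $\hat w_j$ positive on the sample. For $j\ge2$ the limiting
weight is orthogonal to $\dot g_{\bar\beta}$ under $\ET$, so two strata are needed.
\end{remark}

\subsection{Transfer and aggregation}

The transfer estimator is
\[
\hat\beta_{\KTr}=\hat\beta^{[1]}_{\Thr}
+\mathcal H_{\tau_{\KTr}}\big(\hat\beta^{[0]}_{\Deb}-\hat\beta^{[1]}_{\Thr}\big).
\]
For aggregation, the minority data are halved. Fold $k\in\{1,2\}$ produces two candidates,
$\hat\beta_{\Thr,k}$ and $\hat\beta_{\KTr,k}$. Let $z$ be the debiased vector from the other
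fold. The candidates $x$ are averaged with weights proportional to $\exp(-a\|x-z\|_2^2)$, where
$a\in(0,\infty]$ and $a=\infty$ selects the nearer one. The mean over the two folds is
$\hat\beta_{\AIMS}$.

\section{Theoretical Justification}

Let $\Sigma_\beta=\ET[\dot g_\beta XX\tr]$, $\bar\omega_j=\Sigma_{\bar\beta}^{-1}e_j$ and
$\bar w_j=X\tr\bar\omega_j$. Define $\bar\alpha,\bar\gamma,\bar\theta_j,\bar\alpha_{j\pm}$ and
$\bar\gamma_{j\pm}$ by solving $\E[V\psi]=0$ in Table~\ref{tab}, with the earlier arguments at
their barred values. We call the barred values the limits. Let $F_j$ be $\hat F_j$ evaluated at
the limits.

For $v\in[0,1]$, write $\|x\|_v=\sum_k|x_k|^v$, with $0^0=0$. The sparsity levels are
\begin{gather*}
s_\beta=\|\bar\beta\|_0,\qquad
s=s_\beta+\max_j\max\{\|\bar\alpha\|_0,\|\bar\gamma\|_0,\|\bar\omega_j\|_0\},\\
R=\max_{j,\pm}\max\{\|\bar\alpha_{j\pm}-\bar\alpha\|_v,\|\bar\gamma_{j\pm}-\bar\gamma\|_v\},\qquad
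R_\delta=\|\bar\beta^{[1]}-\bar\beta^{[0]}\|_v .
\end{gather*}
The nuisance error of \citet{aims} and our remainder are, respectively,
\[
\Delta_r=K^5s\lambda^2+KR\lambda^{2-v},\qquad \Gamma_r=K^3s\lambda^2+R\lambda^{2-v}\le\Delta_r .
\]

\begin{assume}\label{as:dr}
In each subgroup, $h^\star=h_{\bar\alpha}$ or $m^\star=m_{\bar\gamma}$.
\end{assume}

Throughout, we impose Assumption~\ref{as:dr} and the technical
Assumptions~\ref{as:design}--\ref{as:tacit}. They imply $\Gamma_r=o(\lambda_r)$. All proofs are
in the supplement.

\begin{lemma}\label{lem:deb}
We have $\E F_j=0$ and
$\max_j|\hat\beta_{\Deb,j}-\bar\beta_j+\En F_j|=O_p(\Gamma_r)$. For a constant $C_*$,
$\|\hat\beta_{\Deb}-\bar\beta\|_\infty\le C_*\lambda_r$ with probability tending to one.
\end{lemma}

\begin{theorem}\label{thm:thr}
If $\tau_r\ge2C_*\lambda_r$, then with probability tending to one,
\[
\|\hat\beta^{[r]}_{\Thr}-\bar\beta^{[r]}\|_1\le\tfrac32s^{[r]}_\beta\tau_r,\qquad
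\|\hat\beta^{[r]}_{\Thr}-\bar\beta^{[r]}\|_2\le\tfrac32\big(s^{[r]}_\beta\big)^{1/2}\tau_r .
\]
\end{theorem}

\begin{theorem}\label{thm:ktr}
If $\tau_1\ge2C_*\lambda_1$ and $\tau_{\KTr}\ge2C_*\lambda_0$, then with probability tending to one,
\[
\|\hat\beta_{\KTr}-\bar\beta^{[0]}\|_2\le\tfrac32\big(s^{[1]}_\beta\big)^{1/2}\tau_1
+R_\delta^{1/2}\big(\tfrac32\tau_{\KTr}\big)^{1-v/2}.
\]
\end{theorem}

\begin{remark}
Take $\tau_r\asymp\sqrt{\log q}\,(n_r^{-1/2}+\Delta_r)$ and
$\tau_{\KTr}\asymp\sqrt{\log q}\,(n_0^{-1/2}+\max_r\Delta_r)$, with large enough constants. Since
$\tau_{\KTr}^{1-v/2}=O(\lambda_0^{-v/2}\tau_{\KTr})$, we recover Theorems~6 and~10 of
\citet{aims}. We may also take $\tau_r\asymp\lambda_r$, the order used in their simulations. This
gives the oracle rate $\{s_\beta\log(q)/n\}^{1/2}$, which they obtain under the further condition
$\Delta_r=O(n_r^{-1/2})$.
\end{remark}

We now turn to aggregation, with thresholds large enough for Theorems~\ref{thm:thr}
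and~\ref{thm:ktr} to hold in each fold. Write $\mathrm{err}(x)=\|x-\bar\beta^{[0]}\|_2$. Let $J$
be the union of the supports of $\bar\beta^{[0]}$ and $\bar\beta^{[1]}$. Let $\sigma^2$ be the
largest eigenvalue of the minority matrix $(\E[F_jF_k])_{j,k\in J}$.

\begin{theorem}\label{thm:agg}
For $a\in(0,\infty]$,
\[
\mathrm{err}(\hat\beta_{\AIMS})\le
\frac12\sum_{k=1}^2\min\{\mathrm{err}(\hat\beta_{\Thr,k}),\mathrm{err}(\hat\beta_{\KTr,k})\}
+a^{-1/2}+O_p\big(\sigma n_0^{-1/2}+|J|^{1/2}\Gamma_0\big).
\]
In general $\sigma=O(|J|^{1/2})$. If both minority nuisance models are correct, $\sigma=O(1)$.
\end{theorem}

Theorem~13 of \citet{aims} has no counterpart of $\sigma$. It asserts in particular that
\begin{equation}\label{eq:claim}
\mathrm{err}(\hat\beta_{\AIMS})=O_p\Big(\mathrm{err}(\hat\beta^{[0]}_{\Thr})+
\big[(n_0^{-1/2}+\Delta_0)\{\mathrm{err}(\hat\beta^{[0]}_{\Thr})+\mathrm{err}(\hat\beta_{\KTr})\}\big]^{1/2}\Big).
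\end{equation}
Its proof treats the covariance matrix of the $F_j$ as bounded in operator norm. Calibrating a
wrong model separately for each $j$ can destroy that property.

\begin{proposition}\label{prop:ex}
There is a sequence of models satisfying our assumptions, with thresholds of the orders
prescribed by \citet{aims}, in which the right side of \eqref{eq:claim} is $O_p(n_0^{-5/12})$,
whereas for every $a\in(0,\infty]$,
\[
\mathrm{err}(\hat\beta_{\AIMS})\ge(|J|/n_0)^{1/2}\asymp n_0^{-1/3}
\]
with probability bounded away from zero.
\end{proposition}

\section{Discussion}

Thresholding needs each coordinate only to accuracy $\lambda$. The sparsity conditions that make
the fits consistent in $\ell_1$ already make the remainder $o(\lambda)$, which is why the
nuisance term disappears from the rates. Aggregation needs more, namely accuracy in a direction
spread over many coordinates. The example shows that coordinatewise calibration does not always
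provide it. It would be interesting to calibrate the validation fold directly in the direction
that separates the two candidates.

\appendix
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\bigskip
\begin{center}{\Large Technical supplementary material}\end{center}

\section{Theoretical Justification}

\subsection{Technical Assumptions and Lemmas}

Constants $c,C>0$ may change from line to line and are uniform in $n$, the coordinates and the
sign. We write $x\lesssim y$ for $x\le Cy$. Bounds on random variables hold almost surely.

\begin{sassume}\label{as:design}
Under both laws, $X\tr u$ has sub-Gaussian norm at most $C\|u\|_2$ for all $u$, and
$\|\Phi\|_\infty\le C$. The following matrices have eigenvalues in $[c,C]$:
\begin{gather*}
\ET[\Phi\Phi\tr],\quad \ES[h_{\bar\alpha}\Phi\Phi\tr],\quad
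\ES[\dot m_{\bar\gamma}\Phi\Phi\tr],\quad \Sigma_{\bar\beta},\\
\ES[\bar w_j^\pm\dot m_{\bar\gamma}h_{\bar\alpha_{j\pm}}\Phi\Phi\tr],\quad
\ES[\bar w_j^\pm h_{\bar\alpha}\dot m_{\bar\gamma_{j\pm}}\Phi\Phi\tr].
\end{gather*}
\end{sassume}

\begin{sassume}\label{as:sparse}
We have $q\to\infty$, $\log d\lesssim\log q$, $\|\bar\omega_j\|_1\le C$ and
$K^4s\lambda+R\lambda^{1-v}\to0$.
\end{sassume}

\begin{sassume}\label{as:link}
The links $b$ and $g$ are nondecreasing with Lipschitz derivatives. The indices
$\Phi\tr\bar\alpha$ and $\Phi\tr\bar\alpha_{j\pm}$ are bounded.
\end{sassume}

\begin{sassume}\label{as:tune}
The penalties are nonrandom and have the orders in Table~\ref{tab}, with sufficiently large
constants.
\end{sassume}

\begin{sassume}\label{as:tacit}
For $\gamma\in\{\bar\gamma,\bar\gamma_{j\pm}\}$:
\begin{itemize}
\item[(i)] $\dot g_{\bar\beta}$ and $\dot m_\gamma$ are bounded;
\item[(ii)] $X_kS(Y-m_\gamma)$ and $X_kT(g_{\bar\beta}-m_\gamma)$ have bounded sub-exponential
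norms for all $k$, and $\ES[(Y-m_\gamma)^2\Phi\Phi\tr]$ has bounded eigenvalues;
\item[(iii)] either $|\ddot b|\le C\dot b$, or $\ES[|\bar w_j|\Phi\Phi\tr]$ has bounded eigenvalues.
\end{itemize}
\end{sassume}

\begin{remark}
Assumptions~\ref{as:design}--\ref{as:tune} are the parts we need of the assumptions with the same
numbers in \citet{aims}. The calibration Hessians are stated for each stratum, with $\dot b$ in
place of a misprinted $\ddot b$. Their bounds on the sample maxima of the indices are read as
almost sure bounds, as their concentration steps require.

Their list puts no restriction on the tails of $Y$, so it cannot suffice on its own.
Assumption~\ref{as:tacit} is our formulation of what their proofs also use. Part (i) enters their
bounds on the calibration error and their appeal to \citet{vdg14}. Part (ii) enters when they
apply Bernstein's inequality to the scores and when they bound the term $V_2$. Their comparison of
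$D^j_\alpha$ at estimated and limiting weights uses a positive lower bound on
$\dot m_{\bar\gamma}$, which implies (iii) by Assumptions~\ref{as:design} and~\ref{as:link}. For a
binary outcome with logistic links, all of Assumption~\ref{as:tacit} is automatic.
\end{remark}

Fix $j$ and a sign, and collect the arguments as
$\vartheta=(\alpha,\gamma,\alpha',\gamma',\beta,\theta,\omega)$, with limit $\bar\vartheta$. Let
$\mathcal N$ be the set on which each of the first four blocks is within $\ell_1$ distance $\rho$
of its limit, and each of the last three is within $\rho/K$. Let $f_\vartheta$ stand for
$w^\pm\varepsilon(\alpha',\gamma',\beta)$ or for any coordinate of $V\psi$ in Table~\ref{tab}. In
row 4 we also include $X_j\psi$.

\begin{slemma}\label{lem:unif}
Let $\rho\to0$. Uniformly over $j$, the sign, $f$ and $\vartheta\in\mathcal N$,
\[
|(\En-\E)(f_\vartheta-f_{\bar\vartheta})|=O_p(\rho\lambda).
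\]
With probability tending to one, all $|(\En-\E)f_\vartheta|$ are at most $C_0\lambda$, where
$C_0$ does not depend on $\rho$.
\end{slemma}

\begin{slemma}\label{lem:lasso}
Let $L$ be convex and differentiable, $0<c\le1$ and $\mu>0$. Suppose that
\[
u\tr\nabla L(\bar x+u)\ge c\|u\|_2^2-\tfrac\mu2\|u\|_1-\delta\qquad\text{whenever }\|u\|_1\le\varrho .
\]
Put $\kappa=\mu\sum_k\min(|\bar x_k-x^\circ_k|,\mu)$ and $B=2\delta+4\kappa/c$. If $B<\mu\varrho$,
then $L(x)+\mu\|x-x^\circ\|_1$ has a minimizer, and every minimizer $\bar x+u$ satisfies
$c\|u\|_2^2+\mu\|u\|_1\le B$.
\end{slemma}

\subsection{Proof of Lemma \ref{lem:unif}}

We use three standard facts, in which the $\xi$'s are independent random signs.
\begin{itemize}
\item[(a)] \emph{Bernstein's inequality with a union bound} \citep[Section~2.8]{vershynin}.
Consider at most $q^C$ averages, each of $n$ independent centered variables with bounded
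sub-exponential norm. If $\lambda\le1$, their largest absolute value has mean $O(\lambda)$ and is
at most $C'\lambda$ with probability tending to one.
\item[(b)] \emph{Symmetrization} \citep[Section~II.3]{pollard}. Let $P_n$ be the empirical
measure of an i.i.d.\ sample $(D_i)$ from $P$. If all $f$ in a class have variance at most
$nt^2/8$, then
$\PP(\sup_f|(P_n-P)f|>t)\le4\PP(\sup_f|n^{-1}\sum_i\xi_if(D_i)|>t/4)$.
\item[(c)] \emph{Contraction} \citep[Theorem~3]{maurer}. If real functions $A_i$ and vector
functions $G_i$ on a countable set satisfy $|A_i(x)-A_i(y)|\le\|G_i(x)-G_i(y)\|_2$, then
$\mathbb E\sup_x\sum_i\xi_iA_i(x)\le\sqrt2\,\mathbb E\sup_x\sum_{i,l}\xi_{il}G_{il}(x)$.
\end{itemize}

We treat the two samples separately. Let $\ell$ index the choices of $j$, the sign and $\pm f$.
There are at most $q^C$ of them. With $k$ the coordinate of $X$ involved in $f$, or $k=1$ if there
is none, put
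\begin{gather*}
M=1+S|Y-m_{\bar\gamma}|+S|Y-m_{\bar\gamma_{j\pm}}|,\qquad
M'=T|g_{\bar\beta}-m_{\bar\gamma}|+T|g_{\bar\beta}-m_{\bar\gamma_{j\pm}}|,\\
\Lambda_\ell=(1+|X_k|+|\bar w_j|)(M+M')+|X_k\bar w_j| .
\end{gather*}
Because $X_1=1$ and $\|\bar\omega_j\|_1\le C$, the variable $\Lambda_\ell$ has bounded
sub-exponential norm. Also $|f_{\bar\vartheta}|\lesssim\Lambda_\ell$. Hence the second claim
follows from the first and (a).

Let $t(\vartheta)\in\R^7$ list the changes
$\Phi\tr(\alpha-\bar\alpha),\dots,X\tr(\omega-\bar\omega_j)$ in the seven indices. When
$\|X\|_\infty\le K$, these are $O(\rho)$ on $\mathcal N$. The product rule applied to
Table~\ref{tab} then gives
\begin{equation}\label{eq:lip}
|f_\vartheta-f_{\vartheta'}|\le C\Lambda_\ell\|t(\vartheta)-t(\vartheta')\|_2,
\qquad \vartheta,\vartheta'\in\mathcal N .
\end{equation}
Without the bound on $X$ we still have
$|f_\vartheta-f_{\bar\vartheta}|\lesssim\Lambda_\ell(\|t\|_2+\|t\|_2^3)$, since $\dot g$ is
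Lipschitz. So $f_\vartheta-f_{\bar\vartheta}$ has variance $O(\rho^2)$. By (b), it suffices to
bound the symmetrized process, and we may insert the factors $I_i=1(\|X_i\|_\infty\le K)$ in it.

Apply (c) on a countable dense set of pairs $(\ell,\vartheta)$, with
\[
A_i=I_i(f_\vartheta-f_{\bar\vartheta})(D_i),\qquad
G_i=\sqrt2\,CI_i\Lambda_{\ell i}\;e_\ell\otimes t_i(\vartheta).
\]
The hypothesis of (c) is \eqref{eq:lip} when the two values of $\ell$ agree. When they differ, it
follows from \eqref{eq:lip} with $\vartheta'=\bar\vartheta$, since the two vectors are orthogonal.
The right side of (c) is linear in $\vartheta-\bar\vartheta$. By $\ell_1$--$\ell_\infty$ duality,
it is at most $Cn\rho$ times the expected maximum of at most $q^C$ averages of the form
\[
\Big|n^{-1}\sum_i\xi_{il}\Lambda_{\ell i}I_iO_i\Big|,\qquad
O\text{ a coordinate of }(\Phi,X/K).
\]
As $I_iO_i$ is bounded, this expected maximum is $O(\lambda)$ by (a). Markov's inequality
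finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:lasso}}

For real $t$ and $u$,
\[
|t+u|-|t|\ge|u|-2\min(|t|,|u|),\qquad
2\mu\min(|t|,|u|)\le\tfrac c2u^2+\tfrac{2\mu}c\min(|t|,\mu).
\]
The second inequality is immediate if $|t|\le\mu$, and otherwise follows from
$2\mu|u|\le cu^2/2+2\mu^2/c$.

Now let $t=\bar x-x^\circ$ and $\|u\|_1\le\varrho$. By convexity of the penalty, the left
derivative of the objective along $y\mapsto\bar x+yu$ at $y=1$ is at least
\[
u\tr\nabla L(\bar x+u)+\mu(\|t+u\|_1-\|t\|_1)\ge\tfrac12\big(c\|u\|_2^2+\mu\|u\|_1-B\big).
\]
This is positive when $\|u\|_1=\varrho$. By convexity, minimizers therefore exist and all lie in
the ball. At a minimizer the left derivative is at most zero, which is the claim. \qed

\subsection{Proof of Lemma \ref{lem:deb}}

By \eqref{eq:target}, \eqref{eq:mixed} and Assumption~\ref{as:dr}, $\bar\beta$ solves the
population equation of row 3, and $\E F_j=0$. If $h^\star=h_{\bar\alpha}$, then $\bar\alpha$
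solves the population equation of row 5. That root is unique by convexity and
Assumption~\ref{as:design}, so $\bar\alpha_{j\pm}=\bar\alpha$. Likewise $m^\star=m_{\bar\gamma}$
implies $\bar\gamma_{j\pm}=\bar\gamma$.

Take $\rho=C_1(K^2s\lambda+R\lambda^{1-v})\to0$ with $C_1$ large; no constant in Steps 1 and 2
depends on $C_1$. We work on the event in Lemma~\ref{lem:unif}, with all penalties at least
$2C_0\lambda$. Write $D(u)=\|u\|_2^2+\lambda\|u\|_1$. For $\|\omega\|_1,\|u\|_1\le C$ and
$p\in\{0,1,2\}$,
\begin{equation}\label{eq:mom}
\E\big[|X\tr\omega|^pM^2(\Phi\tr u)^2\big]\lesssim K^pD(u).
\end{equation}
Indeed, $\E[M^2\Phi\Phi\tr]$ has bounded eigenvalues, which handles the event
$\|X\|_\infty\le K$. Its complement has probability $O(1/n)$, so it contributes
$O(n^{-1/2}\|u\|_1^2)$ by Cauchy--Schwarz.

\paragraph{Step 1: the six fits.}
Consider a row whose earlier estimates lie in their balls in $\mathcal N$, and let $\bar x+u$ range
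over its own ball. Let $\psi_u$ be $\psi$ at $\bar x+u$ with the earlier arguments at their
estimates. Let $\bar\psi_u$ be the same with those arguments at their limits. Then
\[
\E[(V\tr u)\bar\psi_u]=\E[(V\tr u)(\bar\psi_u-\bar\psi_0)]\ge(c-C\rho)\|u\|_2^2 .
\]
To see this, note that the Hessian at $u=0$ is bounded below by Assumption~\ref{as:design}. Along
the segment, the slope of $\bar\psi$ in $V\tr u$ changes by a factor $1+O(\rho)$ in rows 1 and 5,
by $O(\rho)$ in row 2, by $O(|X\tr u|)$ in row 3, and not at all in row 4. In row 6 it changes by
$O(\rho|\bar w_j|)$, and by a factor $1+O(\rho)$ if $|\ddot b|\le C\dot b$. Each change costs
$O(\rho\|u\|_2^2)$, by $\E|X\tr u|^3\lesssim\|u\|_2^3$ and Assumption~\ref{as:tacit}(iii).

Put $\eta^2=\sup_u\E(\psi_u-\bar\psi_u)^2$. Lemma~\ref{lem:unif} and Cauchy--Schwarz give
\[
u\tr\En[V\psi_u]\ge\tfrac c2\|u\|_2^2-C_0\lambda\|u\|_1-C\eta^2 .
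\]
By Lemma~\ref{lem:lasso}, the error $u$ of the fit satisfies
\begin{equation}\label{eq:rate}
\|u\|_2^2+\mu\|u\|_1\le C(\eta^2+\kappa),
\end{equation}
provided $C(\eta^2+\kappa)/\mu$ is less than the radius of its ball. The bounds below verify this
proviso for large $C_1$, so we can proceed row by row.

\emph{Rows 1--3.} Here $\kappa\lesssim s\lambda^2$. In rows 1 and 2, $\eta=0$. Put
$Q=|\Phi\tr(\tilde\alpha-\bar\alpha)|+|\Phi\tr(\tilde\gamma-\bar\gamma)|$. In row 3,
$|\psi_u-\bar\psi_u|\lesssim MQ$, so $\eta^2\lesssim s\lambda^2$ by \eqref{eq:mom} and the first
two rows. Thus
\begin{equation}\label{eq:pilot}
D(\tilde\alpha-\bar\alpha)+D(\tilde\gamma-\bar\gamma)+D(\tilde\beta-\bar\beta)\lesssim s\lambda^2 .
\end{equation}

\emph{Row 4.} The limit is $\bar\theta_j=\bar\varsigma_j\bar\omega_j$, where
$\bar\varsigma_j=1/(\Sigma_{\bar\beta}^{-1})_{jj}\asymp1$, so $\kappa\lesssim K^2s\lambda^2$. Also
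$|\psi_u-\bar\psi_u|\lesssim|X\tr(\tilde\beta-\bar\beta)||X\tr\theta|$, so
$\eta^2\lesssim s\lambda^2$. By \eqref{eq:rate}, $\hat\theta_j-\bar\theta_j$ has $\ell_2$ norm
$O(K\sqrt s\lambda)$ and $\ell_1$ norm $O(Ks\lambda)$. In particular $\|\hat\theta_j\|_1\le C$.

By optimality, the entries of $\EnT[\dot g_{\tilde\beta}XX\tr]\hat\theta_j$ other than the $j$th
are at most $\mu$ in absolute value. The $j$th is then $\hat\varsigma_j+O(\mu)$, by the definition
of $\hat\varsigma_j$. Lemma~\ref{lem:unif} yields
$\|\Sigma_{\tilde\beta}\hat\theta_j-\hat\varsigma_je_j\|_\infty\lesssim K\lambda$. Comparing with
$\Sigma_{\bar\beta}\bar\theta_j=\bar\varsigma_je_j$, H\"older's inequality gives
\[
|\hat\varsigma_j-\bar\varsigma_j|\lesssim
K\lambda+\|\tilde\beta-\bar\beta\|_2+\|\hat\theta_j-\bar\theta_j\|_2\lesssim K\sqrt s\lambda .
\]
Dividing by $\hat\varsigma_j$, we obtain
\begin{equation}\label{eq:omega}
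\|\hat\omega_j-\bar\omega_j\|_2\lesssim K\sqrt s\lambda,\qquad
\|\hat\omega_j-\bar\omega_j\|_1\lesssim Ks\lambda,\qquad
\|\Sigma_{\tilde\beta}\hat\omega_j-e_j\|_\infty\lesssim K\lambda .
\end{equation}

\emph{Rows 5 and 6.} Here $|\psi_u-\bar\psi_u|\lesssim M(|\hat w_j-\bar w_j|+|\bar w_j|Q)$, so
$\eta^2\lesssim K^2s\lambda^2$ by \eqref{eq:mom}, \eqref{eq:pilot} and \eqref{eq:omega}. The vector
$\bar x-x^\circ$ is the calibration shift minus the preliminary error. Since
$\min(|x+y|,\mu)\le|x|^v\mu^{1-v}+|y|$, we get $\kappa\lesssim R\lambda^{2-v}+s\lambda^2$. Hence
\begin{equation}\label{eq:cal}
D(\hat\alpha_{j\pm}-\bar\alpha_{j\pm}),\ D(\hat\gamma_{j\pm}-\bar\gamma_{j\pm})
\lesssim K^2s\lambda^2+R\lambda^{2-v}.
\end{equation}
For a correctly specified model the shift is zero, and the term in $R$ is absent.

\paragraph{Step 2: the bias.}
By \eqref{eq:mixed} and \eqref{eq:target},
\[
\tilde\beta_j-\bar\beta_j-\E\hat F_j=
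\big\{\tilde\beta_j-\bar\beta_j-\ET[\hat w_j(g_{\tilde\beta}-g_{\bar\beta})]\big\}-B_++B_-,
\]
where $B_\pm=\ES[\hat w_j^\pm(\hat h-h^\star)(\hat m-m^\star)]$, $\hat h=h_{\hat\alpha_{j\pm}}$ and
$\hat m=m_{\hat\gamma_{j\pm}}$. The term in braces equals
\[
(e_j-\Sigma_{\tilde\beta}\hat\omega_j)\tr(\tilde\beta-\bar\beta)
+O(\|\tilde\beta-\bar\beta\|_2^2)=O(Ks\lambda^2).
\]
The product $B_\pm$ can be written in two ways:
\[
B_\pm=\E[\hat w_j^\pm(S\hat h-T)(\hat m-m^\star)]=\E[\hat w_j^\pm S(\hat m-Y)(\hat h-h^\star)].
\]
If $m^\star=m_{\bar\gamma}$, use the first form, with $u=\hat\gamma_{j\pm}-\bar\gamma$ and
$\hat m-m^\star=\dot m_{\tilde\gamma}\Phi\tr u+O\{(\Phi\tr u)^2+Q^2\}$. Otherwise use the second,
with $u=\hat\alpha_{j\pm}-\bar\alpha$ and
$\hat h-h^\star=h_{\tilde\alpha}\Phi\tr u+O\{(\Phi\tr u)^2+Q^2\}$. In both cases
$D(u)\lesssim K^2s\lambda^2$ by \eqref{eq:cal}.

The coefficient of $u$ is exactly $\E[V\psi]$ at the fitted values, for row 5 or row 6
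respectively. By optimality and Lemma~\ref{lem:unif}, its entries are at most $\mu+C_0\lambda$ in
absolute value. With \eqref{eq:mom} for the quadratic terms,
\[
|B_\pm|\lesssim\lambda\|u\|_1+K\{D(u)+s\lambda^2\}\lesssim K^3s\lambda^2 .
\]

\paragraph{Step 3: conclusion.}
By \eqref{eq:deb} and $\E F_j=0$,
\[
\hat\beta_{\Deb,j}-\bar\beta_j+\En F_j
=(\tilde\beta_j-\bar\beta_j-\E\hat F_j)-(\En-\E)(\hat F_j-F_j).
\]
By Step 2 and Lemma~\ref{lem:unif}, this is $O(K^3s\lambda^2)+O_p(\rho\lambda)=O_p(\Gamma_r)$,
uniformly in $j$. Finally $|\En F_j|\le2C_0\lambda$ and $\Gamma_r=o(\lambda)$, so we can take
$C_*=2C_0+1$. \qed

\subsection{Proof of Theorems \ref{thm:thr} and \ref{thm:ktr}}

For real numbers with $|z-x|\le\tau/2$,
\begin{equation}\label{eq:thr}
|\mathcal H_\tau(z)-x|\le\min(|x|,\tfrac32\tau).
\end{equation}
Indeed, if $z$ is kept, the error is at most $\tau/2\le|x|$. If it is removed, the error is
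$|x|\le3\tau/2$. Lemma~\ref{lem:deb} and summation over the coordinates prove
Theorem~\ref{thm:thr}.

For Theorem~\ref{thm:ktr}, put $y=\hat\beta^{[1]}_{\Thr}$ and apply \eqref{eq:thr} with
$z=\hat\beta^{[0]}_{\Deb,j}-y_j$ and $x=\bar\beta^{[0]}_j-y_j$. This gives
\[
|\hat\beta_{\KTr,j}-\bar\beta^{[0]}_j|\le|y_j-\bar\beta^{[1]}_j|
+\min\big(|\bar\beta^{[1]}_j-\bar\beta^{[0]}_j|,\tfrac32\tau_{\KTr}\big).
\]
Take $\ell_2$ norms, and use Theorem~\ref{thm:thr} and $\min(|x|,t)^2\le|x|^vt^{2-v}$. \qed

\subsection{Proof of Theorem \ref{thm:agg}}

Fix a fold and translate so that $\bar\beta^{[0]}$ is the origin. Call the candidates $x$ and $y$,
with $\|x\|_2\le\|y\|_2$; we may assume $x\ne y$. Put $u=(y-x)/\|y-x\|_2$, $\eta=|u\tr z|$ and
$t=\|y\|_2-\|x\|_2-2\eta$. If $t>0$, then
\[
\|y-z\|_2^2-\|x-z\|_2^2\ge\|y\|_2^2-\|x\|_2^2-2\eta\|y-x\|_2\ge(\|y\|_2+\|x\|_2)\,t\ge t^2 .
\]
So $y$ has weight at most $e^{-at^2}$, and $te^{-at^2}\le a^{-1/2}$. For either sign of $t$, the
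aggregate therefore has norm at most $\|x\|_2+2\eta+a^{-1/2}$.

The vector $u$ is independent of $z$. By \eqref{eq:thr}, it is supported in $J$ with probability
tending to one. Lemma~\ref{lem:deb} and Chebyshev's inequality, conditional on $u$, give
$\eta=O_p(\sigma n_0^{-1/2}+|J|^{1/2}\Gamma_0)$. Averaging over the folds proves the bound.

Since $\E F_j^2\le C$, we have $\sigma^2\lesssim|J|$. If both models are correct, then
$\sum_ju_jF_j=u\tr\Sigma_{\bar\beta}^{-1}X\,\varepsilon(\bar\alpha,\bar\gamma,\bar\beta)$, whose
second moment is $O(\|u\|_2^2)$ by H\"older's inequality. \qed

\subsection{Proof of Proposition \ref{prop:ex}}

\paragraph{The model.}
Use identity links and identical source and target laws, with both sample sizes equal to $n_r$.
Take $q=n_0$, $n_1=n_0^2$ and $J\subset\{2,\dots,q\}$ of size $\lfloor n_0^{1/3}\rfloor$. Put
$\nu=(|J|/n_0)^{1/2}$. Let $U$ and $X_j,N_j$ $(j\ge2)$ be independent random signs. Set
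$\Phi=(W_2,\dots,W_q)\tr$ and $Z=(X,\Phi)$, where
\[
W_j=\begin{cases}U,&X_j=1,\\ N_j-U,&X_j=-1.\end{cases}
\]
Let $Y=U+X\tr\bar\beta^{[r]}$, with $\bar\beta^{[0]}=0$ and
$\bar\beta^{[1]}=An_0^{-1/2}\mathbf 1_J$. The constant $A$ is chosen below.

Given $U$, the pairs $(X_j,W_j)$ are independent and centered. Hence $\Sigma_{\bar\beta}=I$,
$\bar w_j=X_j$, and all matrices in Assumption~\ref{as:design} are diagonal with entries in
$[1/2,3/2]$. The intercept has a single stratum. Flipping the signs of $U$ and all $N_j$ negates
$\Phi$ and fixes $X$, so $X\tr\bar\beta^{[r]}$ does not affect the nuisance limits. In both
subgroups $\bar\alpha=\bar\gamma=0$, and the density ratio model is correct. For $j\ge2$, regressing
$U$ on $\Phi$ within $\{X_j=\pm1\}$ gives
\[
m_{\bar\gamma_{j+}}=W_j,\qquad m_{\bar\gamma_{j-}}=-W_j/2 .
\]
All variables are bounded, and the assumptions hold with $K=R=1$ and $v=0$. Since
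$\Delta_r=o(n_r^{-1/2})$, the prescribed thresholds are $\tau_r\asymp\lambda_r$ and
$\tau_{\KTr}\asymp\lambda_0$.

\paragraph{The candidates.}
Put $y=\hat\beta^{[1]}_{\Thr}$. By Lemma~\ref{lem:deb} and \eqref{eq:thr}, the following hold with
probability tending to one, for each fold and for the full minority sample. The vector $y$ is
supported in $J$, with $\|y-\bar\beta^{[1]}\|_2=o(\nu)$ and $\|y\|_\infty=o(\lambda_0)$. The
minority-only estimator equals $0$, and the transfer estimator equals $y$. The right side of
\eqref{eq:claim} is therefore $O_p\{(n_0^{-1/2}\nu)^{1/2}\}=O_p(n_0^{-5/12})$.

\paragraph{The selection.}
For $j\ge2$, the minority function $F_j$ equals $S(H_j-X_jU)-TH_j$, where $H_j=U$ if $X_j=1$ and
$H_j=(N_j-U)/2$ otherwise. The conditional mean of $H_j$ given $U$ is $U/4$ for every such $j$.
Condition on the values of $U$ in a validation fold, including the unobserved target values. Each
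$-\En F_j$ then has variance $O(1/n_0)$ and the same mean $G=(\EnT U-\EnS U)/4$. By Markov's
inequality, with conditional probability at least $1/2$,
\[
\sum_{j\in J}(\En F_j+G)^2\le C_2^2\nu^2,
\]
where $C_2$ is an absolute constant. Take $A=2C_2+6$. By the central limit theorem, the event
$|\sqrt{n_0}\,G-A|\le1$ has probability bounded away from zero. The remainder in
Lemma~\ref{lem:deb} has $\ell_2$ norm $o_p(\nu)$ on $J$.

Thus, with probability bounded away from zero, the validation vector $z$ satisfies
$\|z_J-y_J\|_2\le(C_2+2)\nu$, while $\|y\|_2\ge(A-1)\nu$. Then $\|z_J\|_2\ge(C_2+3)\nu$, so $z$ is
nearer to $y$ than to $0$, and $y$ receives weight at least $1/2$. Both folds return nonnegative
multiples of $y$. Hence $\|\hat\beta_{\AIMS}\|_2\ge\|y\|_2/4\ge\nu$. \qed

\begin{thebibliography}{99}

\bibitem[Battey et~al.(2018)]{battey}
H.~Battey, J.~Fan, H.~Liu, J.~Lu and Z.~Zhu. Distributed testing and estimation under sparse high
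dimensional models. \emph{Annals of Statistics}, 46, 2018.

\bibitem[Belloni et~al.(2018)]{belloni}
A.~Belloni, V.~Chernozhukov, D.~Chetverikov, C.~Hansen and K.~Kato. High-dimensional econometrics
and regularized GMM. arXiv:1806.01888, 2018.

\bibitem[Elsener and van~de~Geer(2018)]{elsener}
A.~Elsener and S.~van de Geer. Sharp oracle inequalities for stationary points of nonconvex
penalized M-estimators. arXiv:1802.09733, 2018.

\bibitem[Ghosh and Tan(2020)]{ghosh}
S.~Ghosh and Z.~Tan. Doubly robust semiparametric inference using regularized calibrated
estimation with high-dimensional data. arXiv:2009.12033, 2020.

\bibitem[Maurer(2016)]{maurer}
A.~Maurer. A vector-contraction inequality for Rademacher complexities. In \emph{Algorithmic
Learning Theory}, 2016. Numbering as in arXiv:1605.00251.

\bibitem[Negahban et~al.(2012)]{negahban}
S.~Negahban, P.~Ravikumar, M.~Wainwright and B.~Yu. A unified framework for high-dimensional
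analysis of M-estimators with decomposable regularizers. \emph{Statistical Science}, 27, 2012.

\bibitem[Pollard(1984)]{pollard}
D.~Pollard. \emph{Convergence of Stochastic Processes}. Springer, 1984.

\bibitem[Rotnitzky et~al.(2021)]{rotnitzky}
A.~Rotnitzky, E.~Smucler and J.~Robins. Characterization of parameters with a mixed bias property.
\emph{Biometrika}, 108, 2021.

\bibitem[Smucler et~al.(2019)]{smucler}
E.~Smucler, A.~Rotnitzky and J.~Robins. A unifying approach for doubly-robust $\ell_1$ regularized
estimation of causal contrasts. arXiv:1904.03737, 2019.

\bibitem[Tan(2020)]{tan}
Z.~Tan. Model-assisted inference for treatment effects using regularized calibrated estimation
with high-dimensional data. \emph{Annals of Statistics}, 48, 2020.

\bibitem[van~de~Geer(2008)]{vdg08}
S.~van de Geer. High-dimensional generalized linear models and the lasso. \emph{Annals of
Statistics}, 36, 2008.

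\bibitem[van~de~Geer et~al.(2014)]{vdg14}
S.~van de Geer, P.~B\"uhlmann, Y.~Ritov and R.~Dezeure. On asymptotically optimal confidence
regions and tests for high-dimensional models. \emph{Annals of Statistics}, 42, 2014.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Zhang and Zhang(2014)]{zhang}
C.-H.~Zhang and S.~Zhang. Confidence intervals for low dimensional parameters in high dimensional
linear models. \emph{Journal of the Royal Statistical Society, Series B}, 76, 2014.

\bibitem[Zhou et~al.(2025)]{dramatic}
D.~Zhou, M.~Liu, M.~Li and T.~Cai. Doubly robust augmented model accuracy transfer inference with
high dimensional features. \emph{Journal of the American Statistical Association}, 2025.
arXiv:2208.05134.

\bibitem[Zhou et~al.(2026)]{aims}
D.~Zhou, M.~Li, Y.~Wang, T.~Cai and M.~Liu. Domain adaptation targeting heterogeneous and
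imbalanced subgroups. \emph{Journal of Machine Learning Research}, 27, 2026. arXiv:2410.06484.

\end{thebibliography}

\end{document}
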